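# Causal Effects with an Instrument Are Either Identifiable or NP-Hard to Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing sharp bounds on a causal effect when the graph is fixed, the observed variables are discrete, and their distribution is given as an explicit positive table. We prove a dichotomy for all graphs, with arbitrary unobserved confounding, in which the treatment has an instrument. Either the effect is identifiable, and a formula evaluates it in polynomial time, or it is NP-hard to approximate its sharp bounds within any constant less than 1/2. The hardness holds for binary outcomes, and it persists when the data are promised to determine the effect almost exactly. Unless P = NP, every efficient method that returns valid bounds must sometimes return almost all of $[0,1]$ when the sharp interval is almost a point. The dichotomy extends to joint interventions under two natural designs, and the hardness extends to the finite data setting. The proof shows that the obstruction to identifiability, the hedge, can simulate the instrumental variable model.

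## 1. Introduction

Suppose that a causal graph and a table of observed probabilities confine the effect of a treatment to some interval. For which graphs can this interval be found in time polynomial in the size of the table?

Consider a trial in which each patient receives a random recommendation $Z$ and then follows one of many possible regimens $X$. Unrecorded habits influence both the regimen and the recovery indicator $Y$. The analyst may also record a biomarker $W$. Table 1 lists three graphs for this trial, with bidirected edges marking unobserved confounding.

| Graph | Edges | Effect of $X$ on $Y$ |
|---|---|---|
| $G_{IV}$ | $Z\to X\to Y,\ X\leftrightarrow Y$ | not identifiable |
| $G_1$ | $Z\to X\to W\to Y,\ X\leftrightarrow Y$ | identifiable by the front-door formula |
| $G_2$ | $G_1$ together with $X\leftrightarrow W$ | not identifiable |

*Table 1: Three graphs with an instrument. $G_2$ is our running example.*

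Identifiability is decided by a complete graphical algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). When it fails, the instrument can still make the interval very narrow. Much work has gone into extracting this information.

One line of work treats small graphs. Manski (1990) gives closed form bounds, and Balke and Pearl (1997) obtain the sharp bounds for $G_{IV}$ with binary variables by linear programming (LP). Song et al. (2024) characterize the model for arbitrary finite domains. Boushehrian et al. (2026) show that a sharp symbolic bound needs exponentially many linear terms. Their treatment is binary, and in that case the bound can still be evaluated by a polynomial-size LP.

A second line treats general graphs. Sachs et al. (2023) describe a class in which the bounds are LP values, and Bellot (2026) gives a graphical criterion for linearity. Shridharan and Iyengar (2023) shrink these LPs by aggregating response functions, and propose a greedy method that returns valid bounds when the smaller LP is still too large. Mirzanejad (2026) obtains valid bounds by compressing the outcome. Zhang et al. (2022) and Duarte et al. (2024) handle arbitrary graphs by polynomial programming.

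Hardness results are known when the graph or a logical formula is part of the input (Zaffalon et al., 2021; van der Zander et al., 2023). There the joint table can be exponentially larger than the input, and the results do not say which individual graphs are hard.

We show that, once there is an instrument, the boundary of efficient computation is the boundary of identifiability. Specifically:

(a) We prove that every instrumented problem is either identifiable or NP-hard to approximate (Theorem 3). For one treatment variable, this covers every graph with a conditional instrument and every set of outcomes. The error threshold 1/2 is optimal, since the constant answer 1/2 attains it.

(b) We construct tables for $G_{IV}$ that force an average treatment effect to be near $+1$ or near $-1$, but for which finding the sign is NP-hard (Section 3).

(c) We embed the instrumental variable model in every non-identifiable instrumented problem (Section 4). The embedding produces strictly positive tables and matches them exactly.

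(d) We deduce limits on estimation from finite data, and on all efficient methods for the binary problems of Shridharan and Iyengar (Section 5).

Section 2 sets up the problem and states the dichotomy. Sections 3 and 4 supply the two ingredients, and Section 5 combines them. Section 6 describes what remains open.

## 2. Causal Inference Problems

Let $G$ be an acyclic directed mixed graph on a set $V$ of observed variables. A *model* $M$ of $G$ makes each variable a function of its parents and of independent latent variables. Two variables may share a latent only if they are joined by a bidirected edge. The models we construct never share a latent among more than two variables, so our results also hold under the convention of one latent per edge. A *district* is a connected component of the bidirected part of a graph.

We write $P_M$ for the distribution of $V$, call it the *table* of $M$, and measure distance between tables by total variation $d_{TV}$.

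Fix disjoint nonempty sets $X,Y\subseteq V$ of treatments and outcomes. For a value $x$ and an event $E$, the query and its sharp bounds are
$$Q_x(M)=\mathbb P_M\big(Y(x)\in E\big),\qquad L_x(P)=\inf_{P_M=P}Q_x(M),\qquad U_x(P)=\sup_{P_M=P}Q_x(M).$$

The triple $(G,X,Y)$ is fixed. The input consists of the finite domains, $x$, $E$, and a strictly positive rational table $P$, listed entry by entry and produced by some model of $G$. The problem is *identifiable* if $L_x(P)=U_x(P)$ for every input.

Let $D$ be the set of variables that have a directed path to $Y$ containing no treatment. In particular, $Y\subseteq D$.

**Assumption 1 (Instrument).** There is a variable $Z\notin X\cup Y$ for which one of the following holds.

(I) *Conditional instrument.* $X$ is a single variable, and there is a set $C$, disjoint from $X\cup Y\cup\{Z\}$, such that:

- no member of $C\cup\{Z\}$ is a descendant of $X$;
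- $Z$ and $X$ are m-connected given $C$;
- $Z$ and $Y$ are m-separated given $C$ once $X$ is deleted.

(II) *Environment.* $Z$ has no parents and no bidirected edges, and its children are exactly the other variables outside $D$.

(III) *Encouragement.* $Z$ has no parents and no bidirected edges, and its children are exactly the treatments. In addition, at least one of the following is true:

- every district is a bidirected clique;
- whenever a directed path visits a treatment, a non-treatment $A$, another treatment and a non-treatment $B$, in that order, $G$ contains the edge $A\to B$.

Setting (I) is the usual graphical definition of an instrument (Pearl, 2009; see Richardson, 2003, for m-separation). Setting (II) can be formed from *any* graph and *any* interventional query by adding $Z$. It describes data from several populations that share the mechanisms producing $Y(x)$.

The last condition in (III) is vacuous when no covariate lies between two treatments, even if the treatments affect one another. It also holds when each time-varying covariate may affect all later variables. In (II) and (III) we put $C=\emptyset$.

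We use the following form of the identification theorem, derived in Appendix A.

**Lemma 2 (Hedge).** Either the problem is identifiable and $Q_x$ can be computed from $P$ in polynomial time, or there are sets $R\subsetneq F\subseteq V$ such that:

1. $R$ is a district of the induced graph $G[D]$;
2. $F$ is connected by bidirected edges and contains a treatment;
3. every variable of $F$ has a directed path to $R$ inside $F$.

Following Shpitser and Pearl (2006), we call $(F,R)$ a *hedge*. In $G_2$ one hedge is $F=\{X,W,Y\}$, $R=\{Y\}$.

**Theorem 3 (Dichotomy).** Under Assumption 1, exactly one of the following holds.

(a) The problem is identifiable, and the query can be computed in polynomial time.

(b) For every $\varepsilon>0$ there are a constant $\delta>0$ and a polynomial-time algorithm with the following property. Given Boolean formulas $\varphi_0,\varphi_1$, at least one of them satisfiable, it outputs domains, a positive table $P$, an event $E$ and treatment values $x_0,x_1$ such that, for each $b\in\{0,1\}$:

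- if $\varphi_b$ is satisfiable, some model with $P_M=P$ has $Q_{x_b}\ge1-\varepsilon$ and $Q_{x_{1-b}}\le\varepsilon$;
- if $\varphi_b$ is unsatisfiable, every model with $d_{TV}(P_M,P)\le\delta$ has $Q_{x_b}\le\varepsilon$ and $Q_{x_{1-b}}\ge1-\varepsilon$.

If $Y$ is a single variable, then in (b) it is binary and $E=\{1\}$.

## 3. Hard Tables for the Instrumental Variable Graph

We begin with $G_{IV}$. In this section tables may contain zeros.

**Definition 4 (IV model).** Let $\mathcal T$ be a finite set of *arms* and $\mathcal A$ a finite set of *levels*. An IV model is a joint distribution of $(t,r,a)$ in which $t$ is uniform on $\mathcal T$, the response function $r:\mathcal A\to\{0,1\}$ is independent of $t$, and $a\in\mathcal A$. Its table is the distribution of $(t,a,r(a))$. The model has *$n$ types* if $r=r_e$, where $e$ is uniform on $\mathbb Z_n$ and independent of $t$. In that case $\lambda(a\mid t,e)$ denotes the conditional distribution of $a$.

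Call a pair $(a,y)$ a *literal*, and say that it is true for $r$ if $r(a)=y$. Every unit displays a true literal, so the support of each arm is a clause that $r$ must satisfy. This is the simplest case of the inequalities of Song et al. (2024), and it allows an encoding in the spirit of Pitowsky (1991). The difficulty is that we must write down a compatible table without knowing a satisfying assignment, or even which formula has one.

### 3.1 Constructing the Table

Call an undirected graph *$\Delta$-far* if every 3-coloring leaves at least a fraction $\Delta$ of its edges monochromatic. Petrank (1994) proved that, for some constant $\Delta>0$, a polynomial-time map sends satisfiable formulas to 3-colorable graphs and unsatisfiable formulas to $\Delta$-far graphs.

For a graph $H$ with at least one edge, let $\Phi(H)$ have a Boolean variable $v_c$ for each vertex $v$ and color $c\in\mathbb Z_3$. For each edge $vw$ it has the five clauses
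$$v_0\vee v_1\vee v_2,\qquad w_0\vee w_1\vee w_2,\qquad \neg v_c\vee\neg w_c\quad(c\in\mathbb Z_3).$$
For a clause $K$, let $p_K$ be the distribution $(\frac13,\frac13,\frac13)$ or $(\frac23,\frac13)$ on its literals, according to its length. We need two facts.

- Add a uniform element of $\mathbb Z_3$ to all colors of a proper coloring. The corresponding assignment satisfies $\Phi(H)$, and the first true literal of $K$ has distribution $p_K$, whichever proper coloring was used.
- If $H$ is $\Delta$-far, every assignment falsifies at least a fraction $\Delta/5$ of the clauses. To see this, color $v$ by the least $c$ for which $v_c$ is true, or by $0$ if there is none. Each monochromatic edge then has a false clause.

Now take two graphs $H_0,H_1$. Write $\Phi(H_0)$ and $\Phi(H_1)$ on disjoint variables, and repeat their clause lists so that both have the same length $\Lambda$. Fix an integer $\ell\ge1$ and put
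$$\rho=\frac1{2^{\ell-1}+1},\qquad \mu=\frac\rho2=(1-\rho)2^{-\ell},\qquad n=\frac{3\cdot2^\ell}{\rho}.$$

The levels are the Boolean variables, two targets $a_0,a_1$, a marker $a_*$, and coins $c_1,\dots,c_\ell$.

There is a *test arm* $(b,j,K,u)$ for all $b,j\in\{0,1\}$, each clause $K$ of $\Phi(H_b)$, and each $u\in\{0,1\}^\ell$. Its conditional distribution is as follows.

| Literal | Probability |
|---|---|
| $(c_i,1-u_i)$, for $1\le i\le\ell$ | $(1-\rho)2^{-i}$ |
| the literals of $K$ | $\mu\,p_K$ |
| $(a_j,\mathbf 1\{j\ne b\})$ | $\mu$ |
| $(a_*,1)$ | $\mu$ |

These probabilities sum to $1-\rho+2\mu=1$. We add equally many *marker arms*, in which $(a_*,1)$ has probability $\rho$ and $(a_*,0)$ has probability $1-\rho$. There are $8\cdot2^\ell\Lambda$ arms in all. Let $p$ be the resulting table.

### 3.2 Bounds for the Constructed Table

**Theorem 5.** Let $b\in\{0,1\}$.

(a) If $H_b$ is 3-colorable, then $p$ is the table of an IV model with $n$ types in which $\mathbb P(r(a_j)=\mathbf 1\{j=b\})\ge1-\rho$ for $j=0,1$.

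(b) If $H_b$ is $\Delta$-far, then every IV model whose table is within $\delta'$ of $p$ satisfies
$$\mathbb P\big(r(a_j)=\mathbf 1\{j=b\}\big)\le\rho+\Big(2+\frac{40\cdot2^\ell}{\Delta}\Big)\delta'\qquad(j=0,1).$$

*Proof.* (a) A fraction $\rho$ of the units are *marked*. They have $r(a_*)=1$, and $r$ equals one common fair bit on all other levels.

The unmarked units have $r(a_*)=0$, $r(a_j)=\mathbf 1\{j=b\}$, and independent fair bits on the coins. On the variables of $\Phi(H_b)$ they follow an independently shifted proper coloring, and on the other Boolean variables they are zero. This distribution can be realized with $n$ equally likely types.

In a marker arm every unit chooses $a_*$. In a test arm $(b',j,K,u)$, an unmarked unit chooses the first coin $c_i$ with $r(c_i)\ne u_i$. This produces the first row of the table and leaves unmarked mass $\mu$, which we use as follows.

- If $b'=b$, these units choose the level of the first true literal of $K$. This produces the second row.
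- If $b'\ne b$, they choose $a_j$. Since $\mathbf 1\{j=b\}=\mathbf 1\{j\ne b'\}$, this produces the third row.

One of the second and third rows is still missing. A marked unit draws a literal from that row, with the row's relative weights. It chooses the level of this literal if the literal is true, and $a_*$ otherwise. Each such literal is true for half of the marked units, and $\rho/2=\mu$. This produces the missing row and the fourth row.

(b) The event that $t$ is a marker arm and $(a_*,0)$ is displayed has probability at least $(1-\rho)/2-\delta'$. It also has probability at most $\mathbb P(r(a_*)=0)/2$. Hence $\mathbb P(r(a_*)=1)\le\rho+2\delta'$.

Next suppose that $r(a_*)=0$ and $r(a_j)=\mathbf 1\{j=b\}$. Let $u_i=r(c_i)$, and let $K$ be a clause of $\Phi(H_b)$ that $r$ falsifies. Then every literal in the support of arm $(b,j,K,u)$ is false for $r$. Such arms form a fraction at least $\Delta/(40\cdot2^\ell)$ of all arms. The arm is independent of $r$, and the model puts mass at most $\delta'$ outside the support of $p$. So these functions $r$ have total probability at most $40\cdot2^\ell\delta'/\Delta$. Adding the two bounds proves (b). ∎

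## 4. Embedding the IV Model in a Hedge

**Theorem 6 (Embedding).** Suppose that Assumption 1 holds and that there is a hedge. Fix an integer $n$ and a rational $\nu\in(0,1)$. Let $p$ be the table of some IV model with $n$ types. From $p$ alone, one can compute in polynomial time domains for $V$, a positive table $P$, an event $E$, and treatment values $x(a)$ for $a\in\mathcal A$, with the following properties.

(a) For every IV model with $n$ types and table $p$, there is a model $M$ of $G$ with $P_M=P$ and
$$|Q_{x(a)}(M)-\mathbb P(r(a)=1)|\le\nu\quad\text{for all }a.$$

(b) For every model $M$ of $G$ with $d_{TV}(P_M,P)\le\delta$, there is an IV model whose table is within $n^{|V|}(\nu+3\delta)$ of $p$, and in which $\mathbb P(r(a)=1)=Q_{x(a)}(M)$ for all $a$.

If $Y$ is a single variable, it can be taken to be binary, with $E=\{1\}$.

The running example shows the main obstacle. To simulate $G_{IV}$ in $G_2$, we could let $W$ copy the chosen level $a$ and let $Y$ output $r(W)$. That table is not positive. If $W$ is instead a noisy copy, the rare errors expose $r$ at levels that the unit did not choose, and the table no longer depends on $p$ alone.

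The two confounders resolve this. Let $d$ and $d'$ be rarely nonzero latents on $X\leftrightarrow W$ and $X\leftrightarrow Y$, and set
$$X=a+d+d',\qquad W=X-d,\qquad Y=r(W-d').$$
Now $(X,W)$ has full support, yet $Y$ always recovers $a$. We extend this device to every hedge.

Throughout, each variable is a tuple of coordinates that it *records*. A variable may also compute quantities that it does not record. A *noise* in a finite abelian group *fires* with probability $\eta$, in which case it is uniform, and is zero otherwise. All random draws are independent unless stated otherwise.

Call the members of $R$ *terminals*, and put $T=F\setminus R$. For $v\in T$, let $\operatorname{succ}(v)$ be the next variable on a shortest directed path from $v$ to $R$ inside $F$. The *chain* of $v$ is $v,\operatorname{succ}(v),\dots$, ending at a terminal.

### 4.1 Sending Messages

The following construction adapts the parity models of Shpitser and Pearl (2006). Cancelling pads of this kind also appear in Chaum (1988). Our pads are usually zero, and the terminals detect when they have corrupted a message.

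Choose $|T|$ bidirected edges in $F$ that form a spanning tree when $R$ is merged into one vertex. A *link* over a finite abelian group has an *exit* $z\in F$ and inputs $\iota_v$, which are zero at the terminals and wherever they are not specified.

Each tree edge carries a fresh noise, counted with sign $+$ at one end and $-$ at the other. Let $d_v$ be the signed sum at $v$. Each $v\in F$ computes
$$w_v=\iota_v+d_v+\sum_{u\in T\setminus\{z\}:\ \operatorname{succ}(u)=v}w_u. \tag{1}$$
The variables in $T\setminus\{z\}$ record $w_v$. The exit *reads* $w_z$. A terminal $v\ne z$ *objects* if $w_v\ne0$.

**Lemma 7 (Links).**

(a) If no terminal objects, the exit reads $\sum_v\iota_v$.

(b) For fixed inputs, the recorded vector has full support.

(c) If no noise fires and the chain of every variable with a nonzero input contains $z$, then no terminal objects.

*Proof.* Sum (1) over $F$ and use $\sum_vd_v=0$. This gives $\sum_{v\in R\cup\{z\}}w_v=\sum_v\iota_v$, which proves (a).

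The edge values can be recovered from $(d_v)_{v\in T}$ by repeatedly removing a leaf other than the merged vertex. So the map from edge values to $(d_v)_{v\in T}$ is a bijection. The map from $(d_v)_{v\in T}$ to $(w_v)_{v\in T}$ is triangular, and hence also a bijection. This proves (b).

In (c), each input travels along its chain and stops at $z$. ∎

### 4.2 Evaluating the Response Function

When $R$ has several members, no single terminal need know both the level and the type. The terminals must compute the outcome jointly and reveal nothing else. For this we use the randomization method of Kilian (1988) and Feige et al. (1994).

**Lemma 8 (Joint evaluation).** Suppose that each terminal $v$ holds a share $e_v\in\mathbb Z_n$, that a fixed terminal $v^*$ holds a function $f:\mathbb Z_n\to\{0,1\}$, and that some terminals may object. Using fresh latents, the terminals can record a tuple $\Theta$ with the following properties, conditionally on these data. The range of $\Theta$ and the binary decoding map $\operatorname{dec}$ depend only on $n$ and $G$.

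(a) If no terminal objects, then $\operatorname{dec}(\Theta)=f(\sum_ve_v)$. Otherwise $\operatorname{dec}(\Theta)$ is a fair bit.

(b) Given $\operatorname{dec}(\Theta)=y$, the tuple $\Theta$ is uniform on $\operatorname{dec}^{-1}(y)$.

*Proof.* Let $\Gamma$ be the group of permutations of $\mathbb Z_n\times\mathbb Z_2$ of the form
$$(e,y)\mapsto(e+c,\ y+\psi(e)),\qquad c\in\mathbb Z_n,\quad \psi:\mathbb Z_n\to\mathbb Z_2.$$
Call the graph of a function $\mathbb Z_n\to\mathbb Z_2$ a *section*, and let $\Sigma$ be the graph of $f$.

The group maps sections to sections. It has two orbits on pairs (point, section), according to whether the point lies in the section. Indeed, we can map the section to the zero section and then shift the point to $(0,0)$ or $(0,1)$.

Take a bidirected walk $u_0,\dots,u_J=v^*$ in $R$ that visits every terminal. If position $j$ is the first visit to $u_j$, let $\omega_j$ be the shift by $e_{u_j}$, or a uniform element of $\Gamma$ if $u_j$ objects. At later visits let $\omega_j$ be the identity.

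Draw uniform $\gamma_0,\dots,\gamma_{J+1}\in\Gamma$. Here $\gamma_0$ is private to $u_0$, $\gamma_{J+1}$ is private to $u_J$, and every other $\gamma_j$ is shared by $u_{j-1}$ and $u_j$. The terminals $u_0$, $u_j$ and $u_J$ record, respectively,
$$\pi=\gamma_0(0,1),\qquad h_j=\gamma_{j+1}\omega_j\gamma_j^{-1}\quad(0\le j\le J),\qquad \Sigma'=\gamma_{J+1}\Sigma.$$
Put $h=h_J\cdots h_0$ and $\omega=\omega_J\cdots\omega_0$, and define $\operatorname{dec}(\Theta)=\mathbf 1\{h\pi\in\Sigma'\}$.

Since $h\pi=\gamma_{J+1}\omega(0,1)$, we have $\operatorname{dec}(\Theta)=\mathbf 1\{\omega(0,1)\in\Sigma\}$. Without objections, $\omega(0,1)=(\sum_ve_v,1)$. With an objection, $\omega$ is uniform. This proves (a).

Given the $\omega_j$, the elements $h_0,\dots,h_J,\gamma_{J+1}$ are independent and uniform. So $(h\pi,\Sigma')$ is uniform on its orbit, independently of the $h_j$. This proves (b). ∎

### 4.3 Constructing the Model

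We first choose a *selector* $S\in T$, which will pick the level, and a bidirected path
$$S=v_0\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_s\in R$$
inside $F$.

- In settings (I) and (III), take a shortest such path from $X\cap F$ to $R$.
- In setting (II), take a single bidirected edge from $T$ to $R$. Since $R$ is a district of $G[D]$, we have $S\notin D$. So $S$ is a child of $Z$.

In all cases the chain of $S$ contains a treatment, and $v_1,\dots,v_{s-1}$ lie in $T\setminus X$. Let $v^*$ be the terminal at the end of the chain of $S$.

Partition $\{1,\dots,s-1\}$ into three sets. Put $i$ in $I_0$ if the chain of $v_i$ contains no treatment, in $I_S$ if its first treatment is $S$, and in $I_X$ otherwise. We claim that
$$\text{for } i\in I_X,\ v_i \text{ is not a descendant of } Z. \tag{2}$$

The set $I_X$ is empty in (I), where there is only one treatment. It is also empty in (II) and when districts are cliques, because then $s=1$. In the remaining case, suppose that $v_i$ is a descendant of $Z$, and hence of a treatment. The last condition in (III) makes $v_i$ a parent of the terminal that ends its chain. Chains are shortest paths, so this chain contains no treatment, a contradiction.

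Given an IV model $(r_e,\lambda)$ with $n$ types and table $p$, we build a model of $G$ in five steps.

**Step 1: the signal.** The signal is $\sigma=(t,g)\in\mathcal T\times\mathbb Z_n^{I_X}$. In (II) and (III), let $Z=\sigma$ be uniform and put $\hat\sigma=\sigma$. In (I), Lemma 12 in the appendix delivers $\sigma$ to $X$ and provides an observed version $\hat\sigma$. In every setting, $\hat\sigma=(\hat t,\hat g)$ is a function of $(Z,C)$, is uniform and independent of $C$, and equals $\sigma$ if no noise fires.

**Step 2: the type.** Place a uniform key $k_i\in\mathbb Z_n$ on each edge $v_{i-1}\leftrightarrow v_i$. For $1\le i<s$, run a link over $\mathbb Z_n$ in which $v_i$ inputs $m_i=k_{i+1}-k_i$.

- If $i\in I_S$, the exit is $S$. Otherwise it is the terminal that ends the chain of $v_i$.
- If $i\in I_X$, the first treatment on that chain also inputs $-g_i$.

Write $\bar m_i$ for the value read at the exit. The selector computes
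$$e=k_1+\sum_{i\in I_S}\bar m_i+\sum_{i\in I_X}g_i.$$
The share of a terminal is minus the sum of the values $\bar m_i$ that it reads, with $k_s$ added at $v_s$. If no terminal objects, Lemma 7(a) shows that the shares sum to
$$k_s-\sum_{i\in I_0}m_i-\sum_{i\in I_X}(m_i-g_i)=e. \tag{3}$$

**Step 3: the level.** The selector draws $a$ from $\lambda(\cdot\mid t,e)$. Identify $\mathcal A$ with a cyclic group, and run a link with input $a$ at $S$ and exit $v^*$. Let $\bar a$ be the value read.

**Step 4: the outcome.** The terminals apply Lemma 8 with $f(e')=r_{e'}(\bar a)$. A terminal objects if it objects in any link. In addition, $v^*$ objects if a private noise fires.

**Step 5: the relay.** Each terminal sends its part of $\Theta$ to $Y$ along a directed path containing no treatment. Each later variable on the path records the previous copy plus a noise, after the range is identified with a cyclic group. Let $E$ be the event that the final copies decode to $1$. Every variable that still has no coordinate records a noise in $\mathbb Z_2$.

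The number of noises depends only on $G$. Choose a rational $\eta>0$ so that the probability that any of them fires is at most $\nu$.

Finally, define the treatment value $x(a)$ as follows. In the link of Step 3, the treatments on the chain of $S$ have coordinate $a$. Every other coordinate of every treatment is zero.

### 4.4 Proof of Theorem 6

**The table depends only on $p$.** Let $\Xi$ consist of the randomness of Step 1, the differences $m_i$, and the noises of Steps 2–4. The key $k_1$ is uniform and independent of $\Xi$, and $e-k_1$ is a function of $\Xi$. So $e$ is uniform and independent of $\Xi$. Given $\Xi$, the pair $(a,y)=(a,r_e(a))$ therefore has distribution $p(\cdot\mid t)$.

The coordinates recorded in Steps 1–3 and the objections are fixed functions of $(\Xi,a)$. If there is no objection, then $\bar a=a$ and (3) holds, so $\operatorname{dec}(\Theta)=y$. Otherwise $\operatorname{dec}(\Theta)$ is a fresh fair bit. In both cases $\Theta$ is conditionally uniform given its decoded value. Step 5 does not depend on the IV model.

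This describes the table $P$ in terms of $p$ alone. The description involves a constant number of draws, each from a set of polynomial size. Summing over them computes $P$ in polynomial time.

**The table is positive.** The coordinates of Step 1 have full support. By Lemma 7(b), so do those of each link, given everything generated before it. The private noise of $v^*$ gives $\Theta$ full conditional support. Each coordinate of Step 5 has its own noise.

**Part (a).** Intervene with $X=x(a)$, and suppose that no noise fires. Then $v^*$ reads $a$. For $i\in I_0$ the exit of link $i$ reads $m_i$, and for $i\in I_X$ it reads $0$. All other link values at terminals are zero, so no terminal objects.

The shares sum to $k_s-\sum_{i\in I_0}m_i$. This is uniform, because $k_s$ is uniform and independent of the $m_i$. Thus $E$ has conditional probability $\mathbb P(r(a)=1)$, and (a) follows.

**Part (b).** Let $\hat a$ be the coordinate of $S$ in the link of Step 3. For $i\in I_X$, let $N_i$ be the coordinate of $v_i$ in link $i$. Put $\theta=n^{-|I_X|}$. For $B\subseteq\mathcal T\times\mathcal A\times\{0,1\}$, define the observable event
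$$\mathcal O_B=\big\{\hat g=N,\ \ X=x(\hat a),\ \ (\hat t,\hat a,\mathbf 1_E(Y))\in B\big\}.$$

Suppose that no noise fires in the constructed model. Then $N_i=m_i$. The event $g=N$ has probability $\theta$, is independent of $(t,a,y)$, and implies $X=x(a)$. Hence
$$P(\mathcal O_B)\ge\theta\,p(B)-\nu. \tag{4}$$

Now let $M$ be any model with $d_{TV}(P_M,P)\le\delta$, and define in it
$$r(a)=\mathbf 1\{Y(x(a))\in E\}.$$
Then $\hat\sigma$ is independent of $(r,N)$ given $C$. In (I) this is Lemma 11, since $N$ is empty. In (II) and (III), $Z$ is a function of a private latent. That latent affects neither $Y(x)$, because $Z\notin D$, nor $N$, by (2).

Under $P$, the signal $\hat\sigma$ is uniform and independent of $C$. So under $M$, the distribution of $(\hat\sigma,C)$ is within $2\delta$ of the product of the uniform distribution and the distribution of $C$. Apply a maximal coupling given $C$, using fresh randomness. This yields a uniform $\sigma^*=(t^*,g^*)$, independent of $(r,N,C)$, with $\mathbb P(\sigma^*\ne\hat\sigma)\le2\delta$.

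The event $\{g^*=N\}$ has probability $\theta$ and is independent of $(t^*,r)$. Conditionally on this event, $(t^*,r,\hat a)$ is therefore an IV model with $\mathbb P(r(a)=1)=Q_{x(a)}(M)$. Call its table $p'$.

On $\mathcal O_B$, consistency gives $\mathbf 1_E(Y)=r(\hat a)$. Using (4),
$$\theta\,p'(B)\ \ge\ P_M(\mathcal O_B)-2\delta\ \ge\ \theta\,p(B)-\nu-3\delta.$$
This holds for every $B$, so $d_{TV}(p',p)\le(\nu+3\delta)/\theta$, which proves (b).

**A single outcome.** Suppose that $Y$ is one variable. Every variable used in Steps 2–4 or on a relay path is an ancestor of $Y$. Also, $Y$ is a descendant of a treatment, so Step 1 does not use it. Thus no other variable reads a coordinate of $Y$, and we may replace its value by $\mathbf 1_E(Y)$. The table remains positive, and the arguments above use $Y$ only through this bit. ∎

## 5. The Dichotomy and Its Consequences

### 5.1 Proof of Theorem 3

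By Lemma 2, either (a) holds or there is a hedge. In the second case, map $\varphi_0,\varphi_1$ to graphs $H_0,H_1$ by Petrank's reduction. Choose $\ell$ so that $\rho\le\varepsilon/2$, and form the table $p$ of Section 3. At least one graph is 3-colorable, so $p$ has an IV model with $n$ types.

Choose a rational $\delta\in(0,1)$ with
$$\delta\le\frac\varepsilon2,\qquad \Big(2+\frac{40\cdot2^\ell}{\Delta}\Big)\,4n^{|V|}\delta\le\frac\varepsilon2.$$
It depends only on $\varepsilon$ and $G$. Apply Theorem 6 with $\nu=\delta$, and put $x_j=x(a_j)$.

If $\varphi_b$ is satisfiable, Theorems 5(a) and 6(a) give the required model, with error at most $\rho+\nu\le\varepsilon$. If $\varphi_b$ is unsatisfiable, Theorems 6(b) and 5(b) give the required inequalities for every model within $\delta$ of $P$.

Finally, taking both formulas satisfiable and $\varepsilon<1/2$ shows that (b) excludes (a). ∎

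### 5.2 Hardness of Approximation

**Corollary 9.** Suppose that Assumption 1 holds, the problem is not identifiable, and P ≠ NP. Let $0<\varepsilon<1/4$.

(a) No polynomial-time algorithm finds a number within $1/2-2\varepsilon$ of the interval $[L_x,U_x]$, even if it need only succeed on inputs with $U_x-L_x\le\varepsilon$.

(b) No polynomial-time algorithm distinguishes inputs on which all compatible models have $Q_{x_1}-Q_{x_0}\ge1-2\varepsilon$ from those on which all have $Q_{x_1}-Q_{x_0}\le-1+2\varepsilon$.

(c) If a polynomial-time algorithm always returns an interval containing $[L_x,U_x]$, then on some input with $U_x-L_x\le\varepsilon$ its interval has width at least $1-2\varepsilon$.

*Proof.* Take $x=x_1$ in Theorem 3. When exactly one of two formulas is satisfiable, an algorithm as in (a) or (b) tells us which one.

This solves satisfiability by the argument of Even et al. (1984). Given a formula, apply the algorithm to its two restrictions on the first variable, keep the indicated restriction, and repeat. If the algorithm exceeds its time bound, keep either restriction. A satisfiable formula remains satisfiable at every step, so it suffices to check the final assignment.

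For (c), fix a satisfiable $\varphi_0$. If $\varphi_1$ is satisfiable, every valid interval has width at least $1-2\varepsilon$. If it is not, then $U_x-L_x\le\varepsilon$. An algorithm violating (c) would distinguish these cases. ∎

### 5.3 Finite Data Setting

The tables used in Corollary 9(a) pose no statistical difficulty. If such a table has $m$ entries, then $O(m/\delta^2)$ samples give an empirical table within $\delta/2$ of it with high probability. By Theorem 3, every model within $\delta/2$ of the empirical table then gives the true effect up to $\varepsilon$.

Nevertheless, no polynomial-time estimator achieves error $1/2-2\varepsilon$ with probability $2/3$ on all these tables, unless NP ⊆ BPP. We could supply it with samples from the explicit table, amplify by majority vote, and run the proof of Corollary 9(a).

### 5.4 Graphs with Binary Variables

Shridharan and Iyengar (2023) consider binary variables divided into parentless contexts $V_A$ and jointly confounded variables $V_B$. Their input is the graph and the table $\mathbb P(V_B\mid V_A)$, which may contain zeros.

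**Corollary 10.** Unless P = NP, the optimal values of their LPs cannot be approximated within any constant less than $1/2$ in time polynomial in the size of this table. This holds even for graphs in which every context points to every treatment, every treatment points to one outcome, and there are no other directed edges.

*Proof.* Encode the arms of Section 3 by context bits, repeating arms to reach a power of two. Encode the levels by treatment bits, giving unused patterns probability zero. The table still has polynomial size.

Its models give the same values of $\mathbb P(r(a_1)=1)$ as the IV models of $p$. In one direction, let the confounder contain $r$ and the level chosen in each arm. In the other, keep one copy of each original arm.

Let $H_0$ be a single edge and let $H_1$ come from Petrank's reduction. By Theorem 5 with $\delta'=0$, the upper bound is at least $1-\rho$ if $H_1$ is 3-colorable, and at most $\rho$ otherwise. The constant $\rho$ can be made arbitrarily small. Complementing the outcome gives the claim for the lower bound. ∎

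## 6. Conclusion

Under Assumption 1, the identification algorithm also decides whether sharp bounds can be computed efficiently. When it fails, no polynomial-time method has a useful worst-case guarantee unless P = NP. This applies equally to pruned LPs, relaxations, greedy methods and learned models. Guarantees for such methods must therefore rest on restrictions on the domains, the data or the mechanisms.

Three questions remain open.

- We do not classify graphs without an instrument. Some, such as $X\to Y$ with $X\leftrightarrow Y$, are not identifiable and yet have closed form bounds.
- Our hard instances have many arms and many treatment levels. With a fixed number of levels, $G_{IV}$ is tractable, and we do not know which other graphs are.
- We do not know whether the additional condition in setting (III) can be removed. It is used only to prove (2).

## Appendix A. Basic Results

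**Proof of Lemma 2.** For each district $R$ of $G[D]$, start with $F=V$ and alternate two operations until nothing changes: replace $F$ by the ancestors of $R$ in $G[F]$, and replace $F$ by the district of $G[F]$ containing $R$.

Tian and Pearl (2002) show that if this process ends at $F=R$ for every $R$, then the distribution of $Y(x)$ is given by a fixed expression in the positive table $P$. The expression is built from marginal sums, products and quotients, so it can be evaluated in polynomial time.

Otherwise the process ends at some $F\supsetneq R$ that is connected by bidirected edges and consists of ancestors of $R$ in $G[F]$. If $F$ contained no treatment, it would lie in $D$, and $R$ would not be a district of $G[D]$. ∎

**Lemma 11 (Joint exclusion).** In setting (I), every model satisfies $Z\perp(Y(x))_x\mid C$.

*Proof.* Replace each variable $v\ne X$ by the vector $(v(x))_x$. Each vector is a function of its parents' vectors and of the same latents as before. So the vectors form a model of the graph with $X$ deleted, and the global Markov property (Richardson, 2003) applies. Since $Z$ and $C$ are not descendants of $X$, their vectors consist of copies of their observed values. ∎

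**Lemma 12 (Delivering the arm).** In setting (I), non-descendants of $X$ can record a constant number of coordinates in $\mathcal T$, with full joint support, so that $X$ can compute a value $t\in\mathcal T$. There is a function $\hat t$ of $(Z,C)$ that is uniform, is independent of $C$ in the model of Section 4.3, and equals $t$ if no noise fires.

*Proof.* Take a path that m-connects $Z$ to $X$ given $C$. At each collider outside $C$, insert a detour along a shortest directed path to $C$ and back. In the resulting walk, all colliders lie in $C$ and all other occurrences of variables lie outside $C$.

Every variable on the walk is an ancestor of $Z$, $X$ or $C$. Hence none is a proper descendant of $X$. Moreover, $X$ occurs only at the end, and the last edge points into $X$.

Cut the walk at its colliders into segments $0,\dots,q$. Each segment consists of two directed paths, possibly empty, that leave a common variable or a bidirected edge. Identify $\mathcal T$ with a cyclic group. Draw a uniform $\xi_j$ at the source of segment $j$ and copy it down both paths, with a new coordinate for each occurrence of a non-collider.

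The endpoint $Z$ records its copy of $\xi_0$. The collider between segments $j-1$ and $j$ records only the difference $\xi_j-\xi_{j-1}$ of the copies it receives. The treatment takes its copy of $\xi_q$ as $t$ and does not record it. Add a noise to every recorded coordinate, which gives full support.

Let $\hat t$ be the sum of the endpoint coordinate of $Z$ and the collider coordinates. If no noise fires, the sum telescopes to $t$. Adding a constant to every $\xi_j$ preserves their distribution and all collider coordinates, and adds that constant to $\hat t$. So $\hat t$ is uniform and independent of the collider coordinates.

The remaining coordinates of $C$ are independent of this whole step. The step influences the rest of the model only through $X$, and $C$ contains no descendant of $X$. ∎

## References

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176, 1997.

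A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1:65–75, 1988.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

S. Even, A. Selman, and Y. Yacobi. The complexity of promise problems with applications to public-key cryptography. *Information and Control*, 61:159–173, 1984.

U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.

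C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80:319–323, 1990.

I. Mirzanejad. Preserve the target, relax the sharpness: Certified compression for scalable instrumental variable partial identification. arXiv:2612.43569, 2026.

J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

M. C. Sachs, G. Jonzon, A. Sjölander, and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics*, 32:567–576, 2023.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

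M. Shridharan and G. Iyengar. Scalable computation of causal bounds. *Journal of Machine Learning Research*, 24(237):1–35, 2023.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2002.

B. van der Zander, M. Bläser, and M. Liśkiewicz. The hardness of reasoning about probabilities and causality. arXiv:2305.09508, 2023.

M. Zaffalon, A. Antonucci, and R. Cabañas. Causal expectation-maximisation. In *WHY-21 Workshop*, 2021.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.
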